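\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\expect}{\mathbf{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ereals}{\overline{\mathbb{R}}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}

\title{Additivity and the Necessity of the Generalized Optimality Equations for Sequential Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized optimality equations of Ortega and Braun evaluate a decision tree by taking a free energy at every node. Here we show that three elementary requirements leave no alternative to them. Let every node have an owner, such as the agent, an opponent or nature. Suppose that a valuation of trees is monotone in the utilities, ignores idle moves and the grouping of consecutive moves of one owner, and is additive over independent problems. We prove that it is an average of solutions of the generalized optimality equations, with one inverse temperature per owner, and that the averaging measure is unique. No recursion, information cost, convexity or continuity is assumed. This extends the classification of monotone additive statistics from single lotteries to trees of any depth. The scale-free valuations are exactly the averages of Expectiminimax rules. We also show that free energies determine the rate at which decision problems can be exchanged for one another, and that the equilibrium policies follow from corresponding axioms on behavior.
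\end{abstract}

\section{Introduction}

To act in a decision tree, one needs a rule that says what the tree is worth. The classical rules, Expectimax, Minimax and Expectiminimax, work backwards from the leaves and take a maximum, a minimum or an average according to who moves. \citet{OrtegaBraun2012} replaced these three operators by a single one, the free energy, whose inverse temperature may change from node to node. They proposed the resulting \emph{generalized optimality equations} as a normative theory of bounded rational planning; see also \citet{Ortega2015}.

A normative theory should explain why the competing rules are to be rejected, and there are many competitors. One can back up medians, or the best of a few sampled successors, or one can evaluate a tree as a whole without any backward pass. Existing derivations exclude such rules by building in much of the conclusion. \citet{OrtegaBraun2012} start from the Kullback--Leibler cost at one temperature and obtain several temperatures by redefining the rewards. \citet{Kupper2009} assume a recursion and assume that only the law of the total payoff matters, which yields a single temperature. \citet{Pitis2026} derives the soft Bellman equation from expected utility at chance nodes together with monotonicity and independence of irrelevant alternatives at choice nodes.

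For a single random move, much weaker assumptions are known to suffice. \citet{Mu2024} proved that a statistic which is monotone and additive over independent lotteries is an average of free energies. Their result is closely tied to comparison theorems for random walks \citep{Aubrun2009,Fritz2020}. It has been extended to vector payoffs \citep{Whitmeyer2026} and applied to games in normal form \citep{Sandomirskiy2025b}, and independence arguments also characterize the one-step Boltzmann distribution \citep{Sandomirskiy2025a}. The closest result we know with a nested structure is the classification of conditional entropies by \citet{Rubboli2026}, which has two levels and concerns majorization. These results do not cover trees in which different parties move in turn and observe each other's moves.

This paper gives the classification for such trees. We first treat problems with a fixed number of stages. There, monotonicity and additivity alone force the generalized optimality equations, with temperatures that may follow an arbitrary stochastic process (Theorem~\ref{theo:process}). We then show that this process must freeze if the value does not depend on how an owner's moves are grouped. What remains is one temperature per owner, with a uniquely determined joint law (Theorem~\ref{theo:main}, the main result). From this we derive the classical rules, a Dutch book theorem and the equilibrium policies. The proofs are collected in the appendix.

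\section{Free Energy and Multi-Stage Lotteries}

\subsection{The Free Energy Operator}

Let $\ereals=[-\infty,\infty]$. For probabilities $q_1,\dots,q_k>0$ summing to one and values $v_1,\dots,v_k\in\reals$, the \emph{free energy} at inverse temperature $b$ is
\[
  F_b(q_1:v_1,\dots,q_k:v_k)=\frac1b\log\sum_j q_je^{bv_j}.
\]
At $b=-\infty,0,\infty$ it is defined as $\min_jv_j$, $\sum_jq_jv_j$ and $\max_jv_j$ respectively. It is continuous in $(b,v)$ and nondecreasing in $v$, and adding a constant to all the $v_j$ adds that constant to $F_b$. With $D$ denoting the Kullback--Leibler divergence,
\begin{equation}\label{eq:variational}
  F_b=\max_{a}\Bigl\{\sum_ja_jv_j-\frac1b D(a\|q)\Bigr\}\qquad(0<b\le\infty),
\end{equation}
where $a$ ranges over probability vectors. For $b<0$ the maximum becomes a minimum. If $x$ is a distribution with atoms $x_j$ of mass $q_j$, and $f$ is a function, we write $F_b[x,f]$ for the free energy of the values $f(x_j)$.

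\subsection{Temperature Processes}

Let $\Delta(C)$ be the set of finitely supported probability distributions on $C$. The \emph{$T$-stage lotteries} are defined by $\set L_0=\reals$ and $\set L_T=\Delta(\set L_{T-1})$, in the manner of \citet{Kreps1978}. Sum and order are defined recursively from those of $\reals$. The sum $x+y$ is the law of $x'+y'$ for independent $x'\sim x$ and $y'\sim y$; thus the two lotteries are played side by side. We write $x\ge y$ if $x'\sim x$ and $y'\sim y$ can be coupled so that $x'\ge y'$. A number $u$ is identified with the lottery that pays $u$ for sure.

\begin{theorem}\label{theo:process}
For a map $\Psi:\set L_T\to\reals$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\Psi$ is monotone and additive, and $\Psi(u)=u$ for $u\in\reals$.
\item[(ii)] There is a probability space with a filtration $\set F_0\subseteq\dots\subseteq\set F_T$, where $\set F_0$ is trivial, and there are $\set F_t$-measurable random variables $\beta_t\in\ereals$, such that $\Psi=V_0$, where $V_T(u)=u$ and
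\begin{equation}\label{eq:process}
  V_{t-1}(x)=\expect\bigl[\,F_{\beta_t}[x,V_t]\bigm|\set F_{t-1}\bigr],
  \qquad x\in\set L_{T-t+1}.
\end{equation}
\end{enumerate}
\end{theorem}

Condition (i) refers only to the values of whole problems. The backward recursion in (ii) is a consequence. It is the generalized optimality equation, with a chance move before each stage that sets the current temperature and may give information about later ones.

The timing of this information matters. Let $T=2$ and $\beta_1=\infty$, and let $\beta_2=\pm\infty$ be decided by a fair coin at the second stage. Consider the lottery whose first stage leads either to the sure payoff $0$ or to a lottery on $\{-1,1\}$. Its value is $0$. If the coin is revealed at the first stage instead, its value is $\frac12$. The two valuations nevertheless agree on all lotteries with only one random stage.

\section{General Decision Trees}

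Fix a finite nonempty set $I$ of \emph{owners}. A \emph{tree} is either a real number, that is, a leaf carrying a utility, or an expression
\[
  i\langle q_1:X_1,\dots,q_k:X_k\rangle .
\]
Here $i\in I$ owns the first move, $k\ge1$, the $q_j>0$ are base probabilities summing to one, and the $X_j$ are trees. All trees are finite. The owner of a move and the length of the play may depend on the history in any way.

For $\beta\in\ereals^I$, the generalized optimality equations are
\begin{equation}\label{eq:goe}
  V_\beta(u)=u,\qquad
  V_\beta\bigl(i\langle q_1:X_1,\dots,q_k:X_k\rangle\bigr)
  =F_{\beta_i}\bigl(q_1:V_\beta(X_1),\dots,q_k:V_\beta(X_k)\bigr).
\end{equation}
Every finite tree of \citet{OrtegaBraun2012} is of this form: give each node its own owner and accumulate the rewards in the leaves.

\subsection{Axioms}

Two trees are \emph{equivalent}, written $X\cong Y$, if one can be turned into the other by reordering branches and applying the following rules to subtrees, in either direction:
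\begin{align}
  i\langle q_1:X,\dots,q_k:X\rangle&\cong X,\label{eq:idle}\\
  i\bigl\langle q_1:i\langle r_1:Y_1,\dots,r_l:Y_l\rangle,\;q_2:X_2,\dots\bigr\rangle
  &\cong i\langle q_1r_1:Y_1,\dots,q_1r_l:Y_l,\;q_2:X_2,\dots\rangle.\label{eq:coalesce}
\end{align}
The first rule deletes a move that changes nothing. The second combines two consecutive moves of the \emph{same} owner, as in the coalescing transformation of \citet{Thompson1952}. Together they allow identical branches to be merged or split. There is no rule for combining or exchanging moves of different owners.

An \emph{interleaving} of $X$ and $Y$ is a tree in which both problems are played, their moves are taken in some order, and their utilities are added. Formally, the only interleaving of two leaves is their sum. If $X=i\langle q_1:X_1,\dots,q_k:X_k\rangle$ and each $Z_j$ is an interleaving of $X_j$ and $Y$, then $i\langle q_1:Z_1,\dots,q_k:Z_k\rangle$ is an interleaving of $X$ and $Y$. The same holds with the roles of $X$ and $Y$ exchanged.

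\begin{definition}[Coherent Valuation]
A \emph{valuation} is a map $\Phi$ from trees to $\reals$ with $\Phi(u)=u$ for all leaves. It is \emph{coherent} if it satisfies the following axioms.
\begin{description}
\item[Monotonicity.] Raising the utility of a leaf does not lower $\Phi$.
\item[Invariance.] If $X\cong Y$, then $\Phi(X)=\Phi(Y)$.
\item[Additivity.] If $Z$ is an interleaving of $X$ and $Y$, then $\Phi(Z)=\Phi(X)+\Phi(Y)$.
\end{description}
\end{definition}

Additivity has a particular appeal for a decision-maker with limited resources. It says that a problem can be evaluated by itself, without modeling the unrelated problems that are running at the same time.

\subsection{The Representation Theorem}

\begin{theorem}\label{theo:main}
A valuation $\Phi$ is coherent if and only if there is a Borel probability measure $\mu$ on $\ereals^I$ such that
\begin{equation}\label{eq:main}
  \Phi(X)=\int V_\beta(X)\,d\mu(\beta)\qquad\text{for every tree }X.
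\end{equation}
The measure $\mu$ is unique.
\end{theorem}

A coherent decision-maker thus behaves as if each owner had a fixed inverse temperature, about which it may be uncertain. By \eqref{eq:variational}, it behaves as if the owners paid Kullback--Leibler costs, although the axioms mention neither information nor optimization. With one owner, every tree is equivalent to a single lottery, and we recover the theorem of \citet{Mu2024} for finite supports.

The step from Theorem~\ref{theo:process} to Theorem~\ref{theo:main} rests on a test with long shots. Suppose an owner has two consecutive chances, each of probability $e^{-n}$, at a prize of order $n$. By invariance they amount to one chance of probability about $2e^{-n}$, which to leading order is worth the same as one chance of probability $e^{-n}$. If the owner's temperature could change between the moves, some test of this kind would detect a gain or loss from the second chance.

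No axiom can be dropped. The mean plus the variance of the utility under the base probabilities violates only monotonicity. Its lower median violates only additivity. Backing up the expected maximum of two sampled successors violates only invariance: it gives the value $\frac9{16}$ to $i\langle\frac12:i\langle\frac12:1,\frac12:0\rangle,\frac12:0\rangle$ and the value $\frac7{16}$ to the equivalent tree $i\langle\frac14:1,\frac34:0\rangle$.

Call $\Phi$ \emph{recursive} if replacing a subtree $Y$ by the leaf $\Phi(Y)$ never changes the value. Call it \emph{scale-free} if doubling all utilities doubles the value.

\begin{theorem}\label{theo:special}
Let $\Phi$ be coherent, with measure $\mu$.
\begin{enumerate}
\item[(i)] $\Phi$ is recursive if and only if $\Phi=V_\beta$ for a single $\beta\in\ereals^I$.
\item[(ii)] $\Phi$ is scale-free if and only if $\mu$ is concentrated on $\{-\infty,0,\infty\}^I$.
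\end{enumerate}
Hence the coherent valuations with both properties are exactly the Expectiminimax rules, in which each owner minimizes, averages or maximizes.
\end{theorem}

\subsection{Exchange Rates}

The theorem has an operational form that does not refer to a valuation. A \emph{bundle} is a finite multiset of trees; the empty bundle is identified with the leaf $0$. We write $A+B$ for the union of two bundles, $nA$ for $n$ copies of $A$, and $V_\beta(A)$ for the sum of the values of its members. We write $A\rightsquigarrow B$ if $B$ can be reached from $A$ by finitely many steps of the following kinds: replacing a tree by an equivalent one, lowering the utility of a leaf, joining two trees into an interleaving, and splitting an interleaving into its two components.

Suppose prices $\pi(X)$ are posted for some set of trees, and are summed over bundles. They are \emph{exploitable} if there are bundles $A,B$ of priced trees and a number $r$ such that $A\rightsquigarrow B+r$ and $\pi(A)<\pi(B)+r$. A trader can then buy $A$, convert it, sell $B$, and keep a sure profit.

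\begin{theorem}\label{theo:exchange}
For all bundles $A$ and $B$,
\[
  \lim_{n\to\infty}\frac1n\sup\{r\in\reals: nA\rightsquigarrow nB+r\}
  =\min_{\beta\in\ereals^I}\bigl\{V_\beta(A)-V_\beta(B)\bigr\}.
\]
Moreover, prices $\pi$ are not exploitable if and only if there is a probability measure $\mu$ with $\pi(X)=\int V_\beta(X)\,d\mu(\beta)$ for all priced trees $X$.
\end{theorem}

In particular, if $V_\beta(X)>V_\beta(Y)$ for every $\beta$, then $n$ copies of $X$ can be converted into $n$ copies of $Y$ for all large $n$.

\subsection{Equilibrium Distributions}

The generalized optimality equations also predict behavior. For $\beta\in\reals^I$, the equilibrium policy of \citet{OrtegaBraun2012} selects branch $j$ of a node $Y=i\langle q_1:Y_1,\dots,q_k:Y_k\rangle$ with probability
\begin{equation}\label{eq:policy}
  q_j\exp\bigl\{\beta_i\bigl[V_\beta(Y_j)-V_\beta(Y)\bigr]\bigr\}.
\end{equation}
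Let $P_X^\beta$ be the resulting distribution over the leaves of $X$.

A \emph{rule of play} assigns to each tree $X$ an arbitrary distribution $P_X$ over its leaves. Let $U(\ell)$ be the utility of leaf $\ell$, and let $W(X)=\sum_\ell P_X(\ell)U(\ell)$ be the mean realized utility.

\begin{definition}[Coherent Play]
A rule of play is \emph{coherent} if $W$ satisfies Invariance and Additivity and the following holds whenever the shape, owners and base probabilities of a tree are held fixed: $P_X$ is continuous in $U$, and
\[
  \oint\sum_\ell P_X(\ell)\,dU(\ell)=0
\]
along every closed polygonal path of utility vectors.
\end{definition}

The last condition is the analogue of the absence of work from an isothermal cycle. An outsider who slowly changes the utilities, paying for each change its expected value under the current play, gains nothing by returning to the starting point.

\begin{theorem}\label{theo:play}
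A rule of play is coherent if and only if $P_X=\int P^\beta_X\,d\mu(\beta)$ for all $X$, for a Borel probability measure $\mu$ on $\reals^I$. This measure is unique. It is a point mass if and only if, in every interleaving, the leaves reached in the two components are independent.
\end{theorem}

\section{Discussion \& Conclusions}

The generalized optimality equations were introduced as a common extension of several decision rules. Theorem~\ref{theo:main} shows that this extension is complete: its solutions are precisely the extreme points of the set of coherent valuations. The exponential form of the backup, the backward recursion and the freedom to choose different temperatures for different owners all follow from the same three axioms. The temperatures also acquire a definite empirical meaning, since their joint law is determined by the values a decision-maker assigns, or by the play observed in trees with known utilities.

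The axioms do not say which temperatures are appropriate. That depends on the resources and intentions of the owners. Our results are also confined to finite trees with perfect information. Finally, the proof uses additivity for problems whose moves alternate. We do not know which further valuations appear if additivity is required only when one problem ends before the other begins.

\appendix
\section{Proofs}

\subsection{Auxiliary Results}

By an \emph{ordered monoid} we mean a commutative monoid $C$ with a preorder that is preserved by addition, together with an order-preserving homomorphism $\reals\to C$, whose values we write as numbers. We require that every $x\in C$ satisfies $-r\le x\le r$ for some $r$. A \emph{state} is a monotone additive map $\varphi:C\to\reals$ with $\varphi(r)=r$ for all numbers $r$. We also require that a state exists. The set $S(C)$ of states is then nonempty, convex, and compact under pointwise convergence.

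If $C$ is an ordered monoid, then so is $\Delta(C)$, with convolution and the coupling order. For $(b,\varphi)\in\ereals\times S(C)$, the map $x\mapsto F_b[x,\varphi]$ is a state on $\Delta(C)$, and it depends continuously on $(b,\varphi)$.

The first two lemmas are standard separation arguments; for the first, compare \citet{Goodearl1976}.

\begin{lemma}\label{lem:catalyst}
If $\varphi(x)>\varphi(y)$ for all $\varphi\in S(C)$, then there are an integer $m\ge1$ and an element $z\in C$ with $kmx+z\ge kmy+z$ for all integers $k\ge0$.
\end{lemma}

\begin{proof}
Let $G$ be the group of formal differences of $C$, preordered by declaring $a-a'\ge0$ if $a+z\ge a'+z$ for some $z$. Put
\[
  s(g)=\inf\{r/m: m\ge1,\ r\in\reals,\ mg\le r\}.
\]
The set is nonempty because elements are bounded, and it is bounded below because a state exists. The function $s$ is subadditive and satisfies $s(ng)=ns(g)$ for integers $n\ge0$. It therefore extends to a sublinear function on $G\otimes\mathbb Q$. The Hahn--Banach theorem over $\mathbb Q$ gives an additive $\varphi\le s$ with $\varphi(y-x)=s(y-x)$. Since $s(g)\le0$ for $g\le0$, the map $\varphi$ is monotone. Since $\varphi(r)\le r$ for all $r\in\reals$, we have $\varphi(r)=r$. So $\varphi$ is a state, and $s(y-x)<0$. This gives $mx+z\ge my+z$ for some $m$ and $z$. Applying this inequality $k$ times proves the claim.
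\end{proof}

\begin{lemma}\label{lem:separation}
Let $K$ be a nonempty compact Hausdorff space, let $(f_x)_{x\in\set S}$ be continuous functions on $K$, and let $\pi:\set S\to\reals$. If no Radon probability measure $\nu$ satisfies $\pi(x)=\int f_x\,d\nu$ for all $x$, then there are finitely many $x_j\in\set S$ and integers $c_j$ with
\[
  \sum_jc_j\pi(x_j)<\min_K\sum_jc_jf_{x_j}.
\]
\end{lemma}

\begin{proof}
The vectors $(\int f_x\,d\nu)_{x}$ form a compact convex subset of $\reals^{\set S}$. It is strictly separated from $\pi$ by a linear functional involving finitely many coordinates. The strict inequality survives a small perturbation of the coefficients to rational numbers. Clear the denominators.
\end{proof}

The next lemma is a version for ordered monoids of the one-stage results of \citet{Mu2024} and \citet{Fritz2020}. We give a direct proof, because our monoids are not presented as topological groups with closed cones. The use of large deviations follows \citet{Aubrun2009}.

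\begin{lemma}\label{lem:one-step}
Every state $\Psi$ on $\Delta(C)$ has the form $\Psi(x)=\int F_b[x,\varphi]\,d\nu(b,\varphi)$ for a Radon probability measure $\nu$ on $\ereals\times S(C)$.
\end{lemma}

\begin{proof}
Suppose not. Apply Lemma~\ref{lem:separation}, collect the terms with positive and with negative coefficients, and add a suitable number to the latter. We obtain $x,y\in\Delta(C)$ and $\epsilon>0$ with $\Psi(x)<\Psi(y)$ and
\begin{equation}\label{eq:gap}
  F_b[x,\varphi]\ge F_b[y,\varphi]+2\epsilon\qquad\text{for all }(b,\varphi).
\end{equation}
We show that \eqref{eq:gap} implies $\Psi(x)\ge\Psi(y)$.

Let $x$ have atoms $x_j$ of mass $p_j$, let $y$ have atoms $y_k$ of mass $q_k$, and let $d$ bound the size of both supports. For probability vectors $a$ and $c$ on these supports, define
\[
  g(a,c)=\min_{\varphi\in S(C)}\Bigl\{\sum_ja_j\varphi(x_j)-\sum_kc_k\varphi(y_k)\Bigr\}.
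\]
The function $g$ is Lipschitz, and $g(p,q)\ge2\epsilon$ by the case $b=0$ of \eqref{eq:gap}.

\emph{Step 1: Matching divergences.} We claim that for every $c$ there is an $a$ with $D(a\|p)\le D(c\|q)$ and $g(a,c)\ge2\epsilon$. Put $\rho=D(c\|q)$. If $\rho=0$, take $a=p$. Otherwise, Lagrange duality, \eqref{eq:variational} and \eqref{eq:gap} give, for each $\varphi$,
\[
  \max_{D(a\|p)\le\rho}\sum_ja_j\varphi(x_j)
  =\inf_{0<b\le\infty}\Bigl\{F_b[x,\varphi]+\frac\rho b\Bigr\}
  \ge2\epsilon+\sum_kc_k\varphi(y_k).
\]
Both $a$ and $\varphi$ range over compact convex sets, so the minimax theorem provides one $a$ that works for all $\varphi$. The same argument with $b<0$ shows that for every $a$ there is a $c$ with $D(c\|q)\le D(a\|p)$ and $g(a,c)\ge2\epsilon$.

\emph{Step 2: Coupling the types.} Let $P_n$ and $Q_n$ be the laws of the empirical distributions, or types, of $n$ independent draws from $p$ and from $q$. Each has at most $(n+1)^d$ atoms, and
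\[
  (n+1)^{-d}e^{-nD(a\|p)}\le P_n(a)\le e^{-nD(a\|p)}
\]
for every type $a$, with the analogous bounds for $Q_n$ \citep[Section~11.1]{Cover2006}. Call $a$ and $c$ \emph{adjacent} if $g(a,c)>0$. Choose $\rho_0>0$ so small that $a$ and $c$ are adjacent whenever $D(a\|p)\le\rho_0$ and $D(c\|q)\le\rho_0$. Call types with divergence at most $\rho_0$ \emph{typical}.

Take the vector $a$ that Step~1 associates with $c$, and replace it by $(1-\eta)a+\eta p$. For a sufficiently small $\eta\in(0,1)$, independent of $c$, we still have $g\ge\epsilon$. By convexity, the divergence is now at most $(1-\eta)D(c\|q)$. Round this vector to a type. Since $D(\cdot\|p)$ is uniformly continuous, for large $n$ every $c$ has an adjacent type $a$ with
\[
  D(a\|p)\le(1-\eta)D(c\|q)+o(1),
\]
uniformly in $c$. Now let $E$ be a nonempty set of atypical $q$-types. Apply the above to a member of $E$ of least divergence $\rho>\rho_0$. For $n$ beyond a threshold that does not depend on $E$,
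\begin{equation}\label{eq:atypical}
  Q_n(E)\le(n+1)^de^{-n\rho}\le P_n(a)
  \quad\text{for some $a$ adjacent to a member of $E$.}
\end{equation}
The corresponding statement holds for sets of atypical $p$-types. Fix $n$ large enough for both.

For any set $E$ of $q$-types, let $N(E)$ be the set of $p$-types adjacent to a member of $E$. We check that $Q_n(E)\le P_n(N(E))$. If $E$ has no typical member, this follows from \eqref{eq:atypical}. Otherwise the complement $E'$ of $N(E)$ consists of atypical types. If $E'$ is empty, there is nothing to prove. If not, some $c$ adjacent to a member of $E'$ has $Q_n(c)\ge P_n(E')$. This $c$ lies outside $E$, so $Q_n(E)\le1-P_n(E')=P_n(N(E))$.

By the weighted form of Hall's marriage theorem, $P_n$ and $Q_n$ have a coupling supported on adjacent pairs. Hence $nx$ and $ny$ have a coupling supported on finitely many pairs $(x'_l,y'_l)$, $l=1,\dots,L$, with $\varphi(x'_l)>\varphi(y'_l)$ for all $\varphi\in S(C)$.

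\emph{Step 3: Returning to the order.} Apply Lemma~\ref{lem:catalyst} to each pair. By multiplying the integers and adding the elements $z$, we may use the same $m$ and $z$ for all $l$. Choose $r\ge0$ with $x'_l+r\ge y'_l$ for all $l$. For arbitrary integers $N_l\ge0$, divide each $N_l$ by $m$ with remainder and treat the pairs one after another. This yields
\[
  \sum_lN_lx'_l+z+Lmr\ \ge\ \sum_lN_ly'_l+z .
\]
Summing $N$ independent copies of the coupling therefore gives $Nnx+\delta_z+Lmr\ge Nny+\delta_z$ in $\Delta(C)$. Apply $\Psi$, divide by $Nn$, and let $N\to\infty$. We obtain $\Psi(x)\ge\Psi(y)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:process}}

\begin{proof}
Assume (ii). Backward induction shows that, for any fixed arguments, $V_t$ is almost surely monotone, additive and equal to the identity on numbers. At $t=0$ this is (i).

Conversely, (i) says that $\Psi$ is a state on $\set L_T$. By Lemma~\ref{lem:one-step}, integration is a continuous surjection from the Radon probability measures on $\ereals\times S(\set L_{t-1})$ onto $S(\set L_t)$. The space $S(\set L_0)$ is a point, and a Hausdorff continuous image of a compact metrizable space is metrizable. So every $S(\set L_t)$ is compact and metrizable. A continuous surjection between compact metric spaces has a Borel right inverse \citep[Chapter~I, Section~4]{Parthasarathy1967}. Let $\kappa_t$ be such an inverse on $S(\set L_t)$.

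Define a Markov chain by $\varphi_0=\Psi$, drawing $(\beta_t,\varphi_t)$ from $\kappa_{T-t+1}(\varphi_{t-1})$ for $t=1,\dots,T$. Let $(\set F_t)$ be its natural filtration. Then $V_t=\varphi_t$ satisfies \eqref{eq:process}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

\begin{proof}
Each $V_\beta$ is monotone, and it respects \eqref{eq:idle} and \eqref{eq:coalesce} by direct substitution. It is additive by induction over the interleaving, because $F_b$ commutes with the addition of a constant. For fixed $X$, the function $\beta\mapsto V_\beta(X)$ is continuous. Hence \eqref{eq:main} defines a coherent valuation. Now let $\Phi$ be any coherent valuation.

\emph{Step 1: Fixing a schedule.} For a sequence $w=(i_1,\dots,i_T)$ of owners and $x\in\set L_T$, let $w(x)$ be the tree obtained by giving stage $t$ to owner $i_t$. We claim that $\Psi(x)=\Phi(w(x))$ is a state. By \eqref{eq:idle}, $\Psi(u)=u$.

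If $x\ge y$, split the first moves of $w(x)$ and $w(y)$ into branches indexed by the atoms of the coupling, and continue recursively. The resulting trees are equivalent to $w(x)$ and $w(y)$. They have the same shape and base probabilities, and their utilities are ordered leaf by leaf. So $\Psi(x)\ge\Psi(y)$.

Next, interleave $w(x)$ and $w(y)$ by alternating their moves. The two moves of stage $t$ are then consecutive and have the same owner. Coalescing them and merging identical branches gives $w(x+y)$. So $\Psi$ is additive, and Theorem~\ref{theo:process} provides a process $(\beta_t,\set F_t)$ representing it.

\emph{Step 2: The temperature of an owner does not change.} Let $s<t$ and $i_s=i_t=i$. We show that $\beta_s=\beta_t$ almost surely. Put $\theta(b)=1/b$ for $0<b\le\infty$ and $\theta(b)=\infty$ for $b\le0$. Fix $M>0$. If $-\frac1n\log p_n\to1$ and $v_n\to v\le M$, then for every $b\in\ereals$,
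\begin{equation}\label{eq:long-shot}
  \frac1nF_b(p_n:nM,\ 1-p_n:nv_n)\longrightarrow\max\{v,\ M-\theta(b)\}.
\end{equation}
For finite $b\ne0$ this follows by comparing the exponents $bM-1$ and $bv$. The other three cases are immediate. Consider the trees
\[
  J_n=i\langle e^{-n}:nM,\ 1-e^{-n}:0\rangle,\qquad
  J'_n=i\langle e^{-n}:nM,\ 1-e^{-n}:J_n\rangle,
\]
and let $f_\tau=\max\{0,M-\theta(\beta_\tau)\}$ for $\tau=s,t$.

Inserting moves with a single branch, we can place the move of $J_n$ at stage $s$ or at stage $t$ of the schedule. By \eqref{eq:process}, \eqref{eq:long-shot} and bounded convergence,
\begin{equation}\label{eq:same-mean}
  \expect f_s=\lim_n\Phi(J_n)/n=\expect f_t .
\end{equation}
Now place the two moves of $J'_n$ at stages $s$ and $t$. The value $V_s$ of the second branch, divided by $n$, tends almost surely to $v=\expect[f_t\mid\set F_s]\in[0,M]$. Therefore
\[
  \lim_n\Phi(J'_n)/n=\expect\max\{v,f_s\}.
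\]
On the other hand, $J'_n$ is equivalent to a single move that pays $nM$ with probability $2e^{-n}-e^{-2n}$ and $0$ otherwise. Placing that move at stage $s$ shows that the same limit equals $\expect f_s$. It follows that
\[
  \expect[f_t\mid\set F_s]\le f_s\quad\text{almost surely.}
\]
In particular, $\theta(\beta_t)\ge M$ almost surely on the event $\{\theta(\beta_s)\ge M\}\in\set F_s$. Letting $M$ range over the positive rationals gives $\theta(\beta_t)\ge\theta(\beta_s)$ almost surely. Thus $f_t\le f_s$, and \eqref{eq:same-mean} forces $f_t=f_s$ for every rational $M$. So $\theta(\beta_t)=\theta(\beta_s)$ almost surely.

Negating all values turns $F_b$ into $-F_{-b}$. The same argument with the prize $-nM$ therefore gives $\theta(-\beta_t)=\theta(-\beta_s)$. The pair $(\theta(b),\theta(-b))$ determines $b$, so $\beta_s=\beta_t$ almost surely.

\emph{Step 3: Existence.} Write $I=\{1,\dots,k\}$, and let $w$ consist of $d+1$ repetitions of the round $(1,\dots,k)$. By Step~2, the temperature at every stage owned by $i$ is almost surely $\beta_i$, and the vector $\beta=(\beta_1,\dots,\beta_k)$ is $\set F_k$-measurable. Let $\mu_d$ be its law.

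Let $X$ have depth at most $d$. Put the $j$-th move of each path into round $j+1$, at the position of its owner. Fill all other positions with single-branch moves, and merge identical branches. This shows that $X\cong w(x)$ for an $x$ whose first $k$ stages are deterministic. After stage $k$, all quantities in \eqref{eq:process} are almost surely functions of $\beta$. The conditional expectations then have no effect, and \eqref{eq:process} reduces to \eqref{eq:goe}. The first $k$ stages only take the expectation. Hence $\Phi(X)=\int V_\beta(X)\,d\mu_d$.

Since $\ereals^I$ is compact and metrizable, a subsequence of $(\mu_d)$ converges weakly to a probability measure $\mu$. By continuity of $\beta\mapsto V_\beta(X)$, this measure satisfies \eqref{eq:main} for all $X$.

\emph{Step 4: Uniqueness.} Let $\set B_0$ consist of the functions
\[
  g(\beta)=\bigl(V_\beta(X)-V_\beta(Y)\bigr)/m,
\]
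where $X,Y$ are trees and $m\ge1$ is an integer. By additivity, $\set B_0$ is a rational vector space, and it contains all constants. Let $\set B$ be the smallest class of bounded Borel functions that contains $\set B_0$ and is closed under uniformly bounded pointwise limits of sequences. By the usual monotone class argument, $\set B$ is a real vector space. Two measures representing $\Phi$ have the same integrals on $\set B$. We show that $\set B$ is a lattice.

For $i\in I$, define
\[
  H_ig=\max\{g,0\}\,\one_{\{\beta_i>0\}}+\min\{g,0\}\,\one_{\{\beta_i<0\}}.
\]
Take $g\in\set B_0$ as above. Let $X^n$ be $n$ copies of $X$ played one after another, and put $Z_n=i\langle\frac1n:X^n,\,1-\frac1n:Y^n\rangle$ for $n\ge2$. Then
\[
  \frac{V_\beta(Z_n)-V_\beta(Y^n)}{nm}
  =\frac1{nm}F_{\beta_i}\Bigl(\tfrac1n:nm\,g(\beta),\ 1-\tfrac1n:0\Bigr)
  \longrightarrow H_ig(\beta),
\]
and these functions are bounded by $\sup|g|$. So $H_i\set B_0\subseteq\set B$. Since $H_i$ commutes with bounded pointwise limits, $H_i\set B\subseteq\set B$.

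For $g\in\set B$ and a constant $R\ge\sup|g|$,
\[
  H_i(g+R)-H_i(R)=g\,\one_{\{\beta_i>0\}},\qquad
  H_i(g-R)-H_i(-R)=g\,\one_{\{\beta_i<0\}}.
\]
Partition $\ereals^I$ into $3^{|I|}$ cells according to the signs of the coordinates. These identities show that $\set B$ is closed under multiplication by the indicator of any cell. On a cell where some $\beta_i>0$, the function $\max\{g,0\}$ equals $H_ig$. On a cell where some $\beta_i<0$, it equals $g-H_ig$. The remaining cell is a single point, on which it equals a constant. Summing over the cells gives $\max\{g,0\}\in\set B$.

The continuous members of $\set B$ thus form a vector lattice containing the constants. They separate points, because $V_\beta(i\langle\frac12:0,\frac12:1\rangle)$ is strictly increasing in $\beta_i$. By the lattice form of the Stone--Weierstrass theorem, they are dense among the continuous functions on $\ereals^I$. Hence $\mu$ is unique.
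\end{proof}

\subsection{Proof of Theorem~\ref{theo:special}}

\begin{proof}
(i) Every $V_\beta$ is recursive. Conversely, let $\Phi$ be recursive. Fix $i$ and $M>0$, and take $J_n$ and $J'_n$ as above. Put $f=\max\{0,M-\theta(\beta_i)\}$ and $v=\int f\,d\mu$. By \eqref{eq:long-shot}, after coalescing $J'_n$, both $\Phi(J_n)/n$ and $\Phi(J'_n)/n$ tend to $v$. Replacing the subtree $J_n$ of $J'_n$ by its value shows that $\Phi(J'_n)/n$ also tends to $\int\max\{v,f\}\,d\mu$. Hence $f\le v$ almost surely, and so $f=v$ almost surely. As $M$ is arbitrary, $\theta(\beta_i)$ is almost surely constant. The prize $-nM$ gives the same for $\theta(-\beta_i)$. So $\mu$ is a point mass.

(ii) Doubling the utilities of $X$ turns $V_\beta(X)$ into $2V_{2\beta}(X)$. By uniqueness, $\Phi$ is scale-free exactly when $\mu$ is invariant under $\beta\mapsto2\beta$. Every measure on $\{-\infty,0,\infty\}^I$ is invariant. Conversely, under an invariant measure the disjoint sets $\{2^n\le|\beta_i|<2^{n+1}\}$, $n\in\mathbb Z$, have equal mass, which must be zero.
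\end{proof}

\subsection{Proof of Theorem~\ref{theo:exchange}}

\begin{proof}
Identify bundles that can be converted into each other, and write $A\ge B$ for $A\rightsquigarrow B$. This gives an ordered monoid. Indeed, two leaves can be exchanged for their sum, and by \eqref{eq:idle} every tree lies between its least and its greatest utility. The states are exactly the coherent valuations, extended additively to bundles.

Let $\gamma=\min_\beta\{V_\beta(A)-V_\beta(B)\}$. If $nA\ge nB+r$, applying each $V_\beta$ gives $r\le n\gamma$. Conversely, let $\gamma'<\gamma$ and $B'=B+\gamma'$. By Theorem~\ref{theo:main}, every state is strictly larger on $A$ than on $B'$. Lemma~\ref{lem:catalyst} gives $m$ and $Z$ with $kmA+Z\ge kmB'+Z$ for all $k$. Choose $r\ge0$ such that $A$, $B'$ and $Z$ lie between $-r$ and $r$. Then $kmA\ge kmB'-2r$ and $A\ge B'-2r$. Writing $n=km+l$ with $0\le l<m$, we obtain
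\[
  nA\ge nB+(n\gamma'-2mr).
\]
This proves the formula for the limit.

Prices of the form $\int V_\beta\,d\mu$ extend to a state, so they are not exploitable. If $\pi$ is not of this form, Lemma~\ref{lem:separation} gives bundles $A,B$ of priced trees with $\pi(A)-\pi(B)<\min_\beta\{V_\beta(A)-V_\beta(B)\}$. By the formula just proved, $nA$ and $nB$ exploit the prices for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:play}}

\begin{proof}
Write $X_\lambda$ for the tree $X$ with all utilities multiplied by $\lambda$. For finite $b$ we have $\partial F_b/\partial v_j=q_je^{b(v_j-F_b)}$. The chain rule and \eqref{eq:policy} then give
\begin{equation}\label{eq:gradient}
  \frac{\partial V_\beta(X)}{\partial U(\ell)}=P_X^\beta(\ell),\qquad\beta\in\reals^I.
\end{equation}
These derivatives lie in $[0,1]$, so we may differentiate under integrals over $\beta$.

Suppose first that $P_X=\int P^\beta_X\,d\mu$ with $\mu$ on $\reals^I$. Then $P_X$ is the continuous gradient of $\Phi=\int V_\beta\,d\mu$, so its integrals along closed paths vanish. Moreover, $W(X)$ is the derivative of $\Phi(X_\lambda)$ at $\lambda=1$. Scaling preserves equivalences and interleavings, so $W$ inherits Invariance and Additivity from $\Phi$.

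Conversely, let the rule be coherent. For fixed shape, owners and base probabilities, the vector field $U\mapsto P_X$ is continuous and conservative. It is therefore the gradient of
\begin{equation}\label{eq:potential}
  \Phi(X)=\int_0^1\sum_\ell P_{X_\lambda}(\ell)U(\ell)\,d\lambda
  =\int_0^1W(X_\lambda)\,\frac{d\lambda}{\lambda}.
\end{equation}
We have $\Phi(u)=u$. The valuation $\Phi$ is monotone because its gradient is nonnegative, and it inherits the other two axioms from $W$. Theorem~\ref{theo:main} represents it by a measure $\mu$ on $\ereals^I$.

Consider the differentiable function $u\mapsto\Phi(i\langle\frac13:u,\frac13:0,\frac13:-1\rangle)$ near $u=0$. The finite values of $\beta_i$ contribute a differentiable term, the value $-\infty$ contributes a constant, and the value $\infty$ contributes $\mu(\beta_i=\infty)\max\{u,0\}$. Hence $\mu(\beta_i=\infty)=0$. Replacing $-1$ by $1$ gives $\mu(\beta_i=-\infty)=0$. So $\mu$ is concentrated on $\reals^I$, and \eqref{eq:gradient} gives $P_X=\int P^\beta_X\,d\mu$. Any measure representing the rule also represents \eqref{eq:potential}, so $\mu$ is unique.

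Finally, in an interleaving the value of the waiting component cancels from \eqref{eq:policy}. Under each $P^\beta$ the two components are therefore independent, each with its own equilibrium distribution. This proves independence when $\mu$ is a point mass. For the converse, interleave two copies of $i\langle\frac12:0,\frac12:1\rangle$. The covariance of their utilities is the variance of $e^{\beta_i}/(1+e^{\beta_i})$ under $\mu$. If this vanishes for every $i$, then $\mu$ is a point mass.
\end{proof}

\end{document}
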